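# Powers of Strictly Pseudononspreading Mappings and G-Mappings of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

The G-mappings used for the extended split equality fixed point problem make a $\rho$-strictly pseudononspreading mapping $T$ quasinonexpansive by averaging $I$, $T$ and $T^2$. We ask how much weight such an average can give to higher powers. Let $0<\rho<1$, and take the worst case over all real Hilbert spaces and all such $T$ with a fixed point. We prove that $T^k$ multiplies the squared distance to a fixed point by a factor of exact order $R^k$, where
$$R=\frac{(1+\rho)(1+\rho^2)}{(1-\rho)(1+2\rho-\rho^2)}.$$
Among the convex combinations of powers that are quasinonexpansive for every such $T$, the largest total weight on exponents at least $k$ is of exact order $R^{-k}$. As $\rho\to0$, the first quantity and the reciprocal of the second are both asymptotic to $R^k(1+\operatorname{erf}(2\rho\sqrt k))$, uniformly in $k$. We also find the exact parameter region in degree two. For consistent problems, the internal perturbation algorithm converges weakly with every such combination other than the identity, without a demiclosedness assumption.

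## 1. Introduction

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_n$ be real Hilbert spaces, let $A_i:\mathcal H_i\to\mathcal H$ be bounded linear operators, and let $T_i:\mathcal H_i\to\mathcal H_i$. The extended split equality fixed point problem (ESEFPP) asks for
$$x_i\in\operatorname{Fix}(T_i)\quad(1\le i\le n)\qquad\text{with}\qquad A_1x_1=\dots=A_nx_n.\tag{1}$$
Che, Chen and Li [1] introduced it as an $n$-block form of a problem of Moudafi [2], which grew out of the split feasibility problem [3].

Following Osilike and Isiogugu [4], $T$ is called *$\rho$-strictly pseudononspreading* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\rho\|(x-Tx)-(y-Ty)\|^2+2\langle x-Tx,y-Ty\rangle\tag{2}$$
for all $x,y$ in its domain. The case $\rho=0$ gives the nonspreading mappings of Kohsaka and Takahashi [5]. For $\rho>0$, the mapping $T$ need not be quasinonexpansive, and in [1] it is replaced by a *G-mapping*. For a single generator this is a convex combination $G=a_0I+a_1T+a_2T^2$, which is quasinonexpansive provided that
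$$\rho\le a_1,\qquad (a_1+a_2)\rho\le a_0a_1.\tag{3}$$
Li, Zhou and Wang [6, Corollary 17] used G-mappings in a self-adaptive algorithm with internal perturbation. They proved weak convergence under the additional assumption of demiclosedness.

It is natural to ask why the construction should stop at $T^2$. Call a probability vector $a=(a_0,\dots,a_d)$ *$\rho$-admissible* if $G_a=\sum_ja_jT^j$ satisfies $\|G_ax-z\|\le\|x-z\|$ for every real Hilbert space $\mathcal H$, every $\rho$-strictly pseudononspreading $T:\mathcal H\to\mathcal H$, every $z\in\operatorname{Fix}(T)$ and every $x$. We study
$$\Gamma_k=\sup_{\mathcal H,\,T,\,z,\,x\ne z}\frac{\|T^kx-z\|^2}{\|x-z\|^2},\qquad W_k=\sup\Big\{\sum_{j\ge k}a_j:\ a\text{ is }\rho\text{-admissible}\Big\},\tag{4}$$
where the degree $d$ is unrestricted.

Taking $y=z$ in (2) shows that $T$ is demicontractive [7]:
$$\|Tx-z\|^2\le\|x-z\|^2+\rho\|x-Tx\|^2.\tag{5}$$
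Hence $\Gamma_k\le\gamma^k$ with $\gamma=(1+\rho)^2/(1-\rho)^2=1+4\rho+O(\rho^2)$. Among demicontractive mappings, $-\sqrt\gamma\,I$ attains this bound. Suzuki [8] proved convergence theorems for the powers of a class that covers $\rho=0$. For $\rho>0$ we know of no published improvement on $\gamma^k$ and no study of $W_k$.

We show that the true rate, for every $0<\rho<1$, is
$$R=1+\frac{4\rho^2}{(1-\rho)(1+2\rho-\rho^2)}.\tag{6}$$
There is a constant $C_\rho$ such that, for all $k\ge1$,
$$R^k\le\Gamma_k\le2C_\rho R^k,\qquad \frac{R^{-k}}{2C_\rho}\le W_k\le\frac{R^{1-k}}{\rho}.\tag{7}$$
Moreover, as $\rho\to0$, uniformly in $k\geq 1$,
$$\Gamma_k\sim\frac1{W_k}\sim R^k\big(1+\operatorname{erf}(2\rho\sqrt k)\big).\tag{8}$$
In particular, the mean exponent of an admissible G-mapping can be of order $\rho^{-2}$. Inequality (5) alone permits at most $1/(4\rho)$.

Several of our tools are borrowed. Two-index recursions for distances between iterates, and averaged shifts as test examples, appear in the study of Krasnosel'skii–Mann iterations [9, 10]. We solve our recursion by the kernel method [11]. Reducing a worst-case question to Gram matrices is the idea of performance estimation [12], and Lemma 3 follows Minty's approach to extension theorems [13]. The sharp constant in (8) comes from applying the recursion to block sums of the Gram matrix, for which the boundary terms have a sign.

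Section 2 collects the preliminary facts. Section 3 treats $\Gamma_k$, and Section 4 characterizes admissibility and treats $W_k$. Section 5 contains applications, including problem (1), and Section 6 lists some numerical values. Throughout, each G-mapping has a single generator.

## 2. Preliminaries

Fix $0<\rho<1$ and put $c=1-\rho$ and $\tau=2-\rho$. Then
$$2c+\rho=\tau,\qquad c^2+\rho\tau=1,\qquad R=\frac{1-\rho^4}{c^2(1+\rho\tau)}.$$
For a finite or infinite sequence $x_0,x_1,\dots$ in a Hilbert space, write
$$f_j=x_j-x_{j+1},\qquad e_j=\|f_j\|^2,\qquad E_j=\rho\sum_{i<j}e_i,$$
$$g_{ij}=\langle x_i,x_j\rangle,\qquad s_j=\|x_j\|^2-\|x_{j+1}\|^2+\rho e_j.$$

**Definition 1.** The sequence is a *chain* if the numbers $\sigma_{ij}$ given by
$$2\sigma_{ij}=\|x_i-x_j\|^2-\|x_{i+1}-x_{j+1}\|^2+\rho(e_i+e_j)+2c\langle f_i,f_j\rangle\tag{9}$$
are nonnegative whenever they are defined.

The condition $\sigma_{ij}\ge0$ is (2) for the assignment $x_j\mapsto x_{j+1}$, so every orbit of $T$ is a chain. We always have $\sigma_{ii}=e_i$. Translates, scalar multiples and orthogonal direct sums of chains are chains. If $z\in\operatorname{Fix}(T)$ and $x_j=T^jx-z$, then $s_j\ge0$ by (5), and
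$$\|x_j\|^2=\|x_0\|^2+E_j-\sum_{i<j}s_i\le\|x_0\|^2+E_j.\tag{10}$$

For an array $K$, define
$$(\mathcal LK)_{ij}=\tau K_{i+1,j+1}-c(K_{i+1,j}+K_{i,j+1})-\rho K_{ij}.$$

**Lemma 2.** *For any sequence and any real $h_0$, let $h_j=h_0+E_j$ and $K_{ij}=\frac12(h_i+h_j-\|x_i-x_j\|^2)$. Then*
$$\sigma_{ij}=(\mathcal LK)_{ij}=\tfrac12(s_i+s_j)+(\mathcal Lg)_{ij},\tag{11}$$
$$\begin{aligned}(\mathcal Lg)_{ij}&=\tau\langle f_i,f_j\rangle-\langle x_i,f_j\rangle-\langle f_i,x_j\rangle\\&=\tau^{-1}\big(\langle\tau x_{i+1}-cx_i,\tau x_{j+1}-cx_j\rangle-g_{ij}\big).\end{aligned}\tag{12}$$

*Proof.* With $\phi_{ij}=\|x_i-x_j\|^2$, we have $2\langle f_i,f_j\rangle=\phi_{i+1,j}+\phi_{i,j+1}-\phi_{ij}-\phi_{i+1,j+1}$. Hence $2\sigma_{ij}=\rho(e_i+e_j)-(\mathcal L\phi)_{ij}$. The operator $\mathcal L$ sends an array $u_i+u_j$ to $(u_{i+1}-u_i)+(u_{j+1}-u_j)$. Taking $u_j=h_j$ and $u_j=\|x_j\|^2$ gives (11). Expanding the inner products gives (12). ∎

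**Lemma 3.** *Let $S$ be a nonempty subset of a Euclidean space $X$. Every $\rho$-strictly pseudononspreading $T:S\to X$ has a $\rho$-strictly pseudononspreading extension to $X$.*

*Proof.* Put
$$\Psi(x,f;y,w)=\langle x-y,f-w\rangle-\tfrac c2\|f-w\|^2+\langle f,w\rangle.$$
Then (2) says that $\Psi(x,x-Tx;y,y-Ty)\ge0$. By Zorn's lemma, it suffices to extend $T$ to one more point $y$.

Take finitely many $p_i\in S$, put $w_i=p_i-Tp_i$, and let $\mu$ be a probability vector. Write $\bar p,\bar w$ for the $\mu$-means and set
$$Q=\sum_i\mu_i\big(\langle p_i-\bar p,w_i-\bar w\rangle-\tfrac c2\|w_i-\bar w\|^2\big).$$
We have $0\le\sum_{i,j}\mu_i\mu_j\Psi(p_i,w_i;p_j,w_j)=2Q+\|\bar w\|^2$. Therefore
$$\sum_i\mu_i\Psi(p_i,w_i;y,\bar w)=Q+\|\bar w\|^2\ge0.$$
Since $\Psi$ is concave in $w$, the minimax theorem gives $w\in\operatorname{conv}\{w_i\}$ with $\Psi(p_i,w_i;y,w)\ge0$ for all $i$. The sets $\{w:\Psi(p,p-Tp;y,w)\ge0\}$, $p\in S$, are compact, so they have a common point $w$. Set $Ty=y-w$. ∎

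Let $v=v(q)$ be the power series determined by
$$\tau v=cq+\rho qv+cv^2,\qquad v(0)=0.\tag{13}$$
Its coefficients are nonnegative. Explicitly, $2cv=\tau-\rho q-\sqrt{(1-q)(\tau^2-\rho^2q)}$, so it converges for $|q|<1$. Equation (13) gives
$$1-q=\frac{c(1-v)^2}{c+\rho v},\qquad q-v=\frac{v(1-v)}{c+\rho v},\qquad \tau^2-\rho^2q=\frac{c(\tau+\rho v)^2}{c+\rho v}.\tag{14}$$
In particular, $0<v(q)<q$ for $0<q<1$. Define
$$v_*=\frac{c^2}{1+\rho^2},\qquad Z(q)=\sum_{k\ge0}Z_kq^k=\frac{1-v}{(1-q)(1-v/v_*)}.\tag{15}$$

**Lemma 4.** *We have $v(1/R)=v_*$. The sequence $Z_k/R^k$ is nondecreasing, starts at $1$, and tends to $2/(1+\rho\tau)$. As $\rho\to0$, uniformly in $k$,*
$$Z_k/R^k=1+\operatorname{erf}(2\rho\sqrt k)+O(\rho).\tag{16}$$

*Proof.* By (14),
$$b(q):=\sqrt{\frac{\tau^2-\rho^2q}{1-q}}=\frac{\tau+\rho v}{1-v}.$$
Thus $b$ has nonnegative coefficients $b_j$, with $b_0=\tau$. Direct calculation gives
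$$1-\rho b=\frac{c^2(1-v/v_*)}{1-v},\qquad(1-q)(1-\rho^2b^2)=c^2(1+\rho\tau)(1-Rq).$$
Hence $\rho b(1/R)=1$ and $v(1/R)=v_*$, and
$$Z(q)=\frac{c^2}{(1-q)(1-\rho b)}=\frac{1+\rho b}{(1+\rho\tau)(1-Rq)}.\tag{17}$$
It follows that
$$\frac{Z_k}{R^k}=\frac{1+\rho\sum_{j\le k}b_jR^{-j}}{1+\rho\tau},$$
which proves the second assertion.

Now write $b=\tau\sqrt{1-\rho^2q/\tau^2}\,(1-q)^{-1/2}$. The nonconstant coefficients of the first square root have absolute sum $O(\rho^2)$. For $j\ge1$, the coefficients of $(1-q)^{-1/2}$ are positive and equal to $(\pi j)^{-1/2}+O(j^{-3/2})$. Comparison with an integral gives, uniformly in $k$,
$$\sum_{j\le k}b_jR^{-j}=\tau\big(1+O(\rho^2)\big)\left(\frac{\operatorname{erf}\sqrt{k\ln R}}{\sqrt{\ln R}}+O(1)\right).$$
Since $\sqrt{\ln R}=2\rho(1+O(\rho))$ and $t\operatorname{erf}'(t)$ is bounded, (16) follows. ∎

## 3. Growth of the Powers

We first construct a chain whose squared norms are the numbers $Z_j$. Let $(\varepsilon_{m,l})_{m,l\ge0}$ be an orthonormal basis of a Hilbert space. Let $U$ be the isometry with $U\varepsilon_{m,l}=\varepsilon_{m,l+1}$, and put $M=(cI+U)/\tau$. Set $\mu_0=1$ and $\mu_m=(Z_m-Z_{m-1})/(\rho\tau)>0$ for $m\ge1$. Define
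$$x_j^*=\sum_{m=0}^j\sqrt{\mu_m}\,M^{j-m}\varepsilon_{m,0},\qquad x^*_{-1}=0,\qquad g^*_{ij}=\langle x_i^*,x_j^*\rangle.$$

**Lemma 5.** *The vectors $x_0^*,x_1^*,\dots$ are linearly independent and form a chain with $\|x_j^*\|^2=Z_j=1+E_j$. Moreover, $(\mathcal Lg^*)_{ij}=0$ for $-1\le i<j$.*

*Proof.* Independence holds because $\varepsilon_{j,0}$ first appears in $x_j^*$. By Parseval's identity,
$$\sum_{l\ge0}q^l\|M^l\varepsilon_{m,0}\|^2=\frac1{2\pi}\int_0^{2\pi}\frac{dt}{1-q(1+c^2+2c\cos t)/\tau^2}=\frac{\tau}{(1-q)b}.$$
By (17), $\sum_m\mu_mq^m=c^2b/(\tau(1-\rho b))$. The product of these two series is $Z(q)$. The summands of $x_j^*$ are orthogonal, so $\|x_j^*\|^2=Z_j$.

For $j\ge-1$,
$$\tau x^*_{j+1}-cx_j^*=Ux_j^*+\tau\sqrt{\mu_{j+1}}\,\varepsilon_{j+1,0},$$
and $\varepsilon_{j+1,0}$ is orthogonal to the range of $U$. By (12), $\mathcal Lg^*$ vanishes off the diagonal, and $(\mathcal Lg^*)_{jj}=(Z_{j+1}-Z_j)/\rho$ for $j\ge0$. The definition of $\mathcal L$ also gives $(\mathcal Lg^*)_{jj}=Z_{j+1}-Z_j+ce_j$. Hence $\rho e_j=Z_{j+1}-Z_j$, that is, $s_j=0$. Now (11) shows that the sequence is a chain. ∎

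The next theorem shows that this chain is nearly extremal. It assumes no fixed point, which will matter in Section 4.

**Theorem 6.** *For each $0<\rho<1$ there is a constant $C_\rho\ge1$, with $C_\rho=1+O(\sqrt\rho)$ as $\rho\to0$, that has the following property. If $x_0,\dots,x_k$ is a chain and $h_j:=h_0+E_j\ge\|x_j\|^2$ for $0\le j\le k$, then*
$$h_k\le C_\rho Z_kh_0.$$

*Proof.* Put $x_j=x_k$ for $j>k$, so that $h_j=h_k$ there. The extended sequence need not be a chain, and we use $\sigma_{pr}\ge0$ only for $p,r<k$. Let
$$h(q)=\sum_{j\ge0}h_jq^j,\qquad\Delta(q)=(1-q)h(q).$$
Then $\Delta$ is a polynomial with nonnegative coefficients.

*Step 1: block sums.* With $K$ as in Lemma 2, define $D_{ij}=\sum_{i\le p,r<j}K_{pr}$ for $0\le i\le j$. Then $D_{ii}=0$ and $D_{i,i+1}=h_i$. The hypothesis gives $K_{pr}\ge g_{pr}$, so
$$D_{0j}\ge\|x_0+\dots+x_{j-1}\|^2\ge0.$$
For $i<j$, the symmetry of $K$ gives
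$$\sum_{i\le p,r<j}(K_{p+1,r}+K_{p,r+1})=D_{i,j+1}+D_{i+1,j}-h_i-h_j.$$
By (11), therefore,
$$\sum_{i\le p,r<j}\sigma_{pr}=(\mathcal LD)_{ij}+c(h_i+h_j).$$
If $j\le k$, this sum is at least its diagonal part $(h_j-h_i)/\rho$. Thus
$$\rho(\mathcal LD)_{ij}\ge(1-\rho c)h_j-(1+\rho c)h_i\qquad(0\le i<j\le k).\tag{18}$$

*Step 2: summation.* We work with formal power series in $q$. Note that $q^iv^{j-i}$ has order $j$. We claim that
$$\sum_{i<j}q^iv^{j-i}(\mathcal LD)_{ij}=c\,h(q)-(c+\rho v)\sum_{j\ge1}v^{j-1}D_{0j}.\tag{19}$$
Indeed, for $l\ge2$ the coefficient of $D_{i,i+l}$ on the left is
$$q^{i-1}v^{l-1}(\tau v-cv^2-cq-\rho qv)=0$$
if $i\ge1$, and it is $-(c+\rho v)v^{l-1}$ if $i=0$. For $l=1$, one must add $cq^i$ to these expressions. This proves (19).

By (14), we also have
$$\sum_{i<j}q^iv^{j-i}h_i=\frac{v\,h(q)}{1-v},\qquad\sum_{i<j}q^iv^{j-i}h_j=\frac{c+\rho v}{1-v}\big(h(q)-h(v)\big).$$
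Combine these identities with (18) and (19), using
$$(1-\rho c)(c+\rho v)-(1+\rho c)v-\rho c(1-v)=c^3(1-v/v_*).$$
The result is
$$\frac{c^3(1-v/v_*)}{1-v}\,h(q)=(1-\rho c)\frac{c+\rho v}{1-v}\,h(v)-P(q),$$
where the coefficients of $P$ up to order $k$ are nonnegative.

Since $v_*<1$, the series $(1-v)/(1-v/v_*)$ has nonnegative coefficients. Multiplying by it and using (14) and (15), we obtain
$$h(q)\preceq\theta\,Z(q)\,\Delta(v(q)),\qquad\theta=\frac{1-\rho c}{c^2}=1+\frac{\rho}{c^2},\tag{20}$$
where $\preceq$ compares coefficients up to order $k$. Beyond order $k$, the coefficients on the left are constant and those on the right are nondecreasing. So (20) holds at every order.

*Step 3: the constant.* Lemma 4 gives $Z_{k-l}\le R^{-l}Z_k$ and $v(1/R)=v_*$. Taking the coefficient of $q^k$ in (20) therefore yields
$$h_k\le\theta Z_k\,\Delta(v_*).\tag{21}$$
Let $v_0=v_*<1/R$ and $v_{l+1}=v(v_l)$. This sequence decreases to $0$. Evaluating (20) at $q=v_l$ gives
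$$\Delta(v_l)\le\theta\,\frac{1-v_{l+1}}{1-v_{l+1}/v_*}\,\Delta(v_{l+1}).\tag{22}$$
Finally, $h_{j+1}-h_j=\rho e_j\le\rho(\sqrt{h_j}+\sqrt{h_{j+1}})^2$ implies $h_{j+1}\le\gamma h_j$. Choose $m\ge1$, depending only on $\rho$, with $\gamma v_m<1$. Then $\Delta(v_m)\le h_0(1-v_m)/(1-\gamma v_m)$. By (21) and (22), the theorem holds with
$$C_\rho=\theta^{m+1}\,\frac{1-v_m}{1-\gamma v_m}\prod_{l=1}^m\frac{1-v_l}{1-v_l/v_*}.$$
As $\rho\to0$, we have $1-v_*\sim2\rho$, and (14) gives $1-v_1\sim\sqrt{2\rho}$. Hence $m=1$ is allowed for small $\rho$, and $C_\rho=1+O(\sqrt\rho)$. ∎

**Theorem 7.** *For $0<\rho<1$ and $k\ge1$,*
$$Z_k\le\Gamma_k\le C_\rho Z_k.$$
*In particular, the assertions about $\Gamma_k$ in (7) and (8) hold.*

*Proof.* The upper bound follows from (10) and Theorem 6. For the lower bound, define $T0=0$ and $Tx_j^*=x_{j+1}^*$ for $0\le j<k$. By Lemma 5, this is well defined and satisfies (2). For the pairs $(x_j^*,0)$, that inequality reads $s_j\ge0$. Extend $T$ to $\operatorname{span}\{x_0^*,\dots,x_k^*\}$ by Lemma 3. Then $\|x_0^*\|=1$ and $\|T^kx_0^*\|^2=Z_k$. The last assertion follows from Lemma 4. ∎

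## 4. G-Mappings of Arbitrary Degree

The inequality defining admissibility is quadratic in the weights, but it is equivalent to a family of linear inequalities.

**Theorem 8.** *Let $0<\rho<1$. A probability vector $(a_0,\dots,a_d)$ is $\rho$-admissible if and only if every chain $x_0,\dots,x_d$ satisfies*
$$\sum_{j=0}^da_j\big(\|x_j\|^2-E_j\big)\ge0.\tag{23}$$

*Proof.* Put $t_j=\sum_{l>j}a_l$. Let $z\in\operatorname{Fix}(T)$, and let $s_j$ and $E_j$ refer to the chain $T^jx-z$. The variance identity and (10) give
$$\|x-z\|^2-\|G_ax-z\|^2=\sum_{j<d}t_js_j+\sum_ja_j\big(\|T^jx-G_ax\|^2-E_j\big).\tag{24}$$
The first sum is nonnegative. Under (23), so is the second, since $T^jx-G_ax$ is a chain. This proves sufficiency.

Conversely, suppose that a chain violates (23). Replacing $x_j$ by $x_j\oplus\epsilon x_j^*$ with small $\epsilon>0$, we may assume that $x_0,\dots,x_d$ are linearly independent. Then so are $f_0,\dots,f_{d-1}$. Hence the equations
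$$\|x_{j+1}-z\|^2=\|x_j-z\|^2+\rho e_j\qquad(0\le j<d),$$
which prescribe the numbers $\langle f_j,z\rangle$, have a solution $z\in X=\operatorname{span}\{x_j\}$. Since $\rho<1$, we have $z\ne x_j$ for $j<d$.

The assignment $z\mapsto z$, $x_j\mapsto x_{j+1}$ satisfies (2) and extends to $X$ by Lemma 3. For this mapping and $x=x_0$, the first sum in (24) vanishes. The second is negative, because the mean $G_ax_0$ minimizes $y\mapsto\sum_ja_j\|x_j-y\|^2$. Thus $a$ is not admissible. ∎

To bound the weights from above, we need a chain that first grows and then returns quickly towards the origin. Put
$$\nu=\frac{1-\rho^2}{1+\rho\tau}\le1-\rho.$$

**Lemma 9.** *For every $m\ge0$, the sequence given by $x_j=x_j^*$ for $j\le m$ and $x_j=\nu^{j-m}x_m^*$ for $j\ge m$ is a chain.*

*Proof.* We first show that
$$J_{ij}:=v_*g^*_{i+1,j}-g^*_{ij}\ge0\qquad(-1\le i<j).$$
We have $J_{-1,j}=v_*(c/\tau)^j>0$. For $i\ge0$, the identity $\rho e_i=Z_{i+1}-Z_i$ of Lemma 5 gives $2\rho g^*_{i,i+1}=(1+\rho)Z_i-cZ_{i+1}$. Since $c+2\rho v_*=(1+\rho)/R$, Lemma 4 yields
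$$2\rho J_{i,i+1}=(1+\rho)(Z_{i+1}/R-Z_i)\ge0.$$
For $i\ge0$ and $j\ge i+2$, Lemma 5 gives
$$\tau J_{ij}=c(J_{i,j-1}+J_{i-1,j})+\rho J_{i-1,j-1}.$$
The claim follows by induction on $i+j$.

Now consider the new sequence. For $i,j<m$, we have $\sigma_{ij}\ge0$ by Lemma 5. For $i,j\ge m$, it follows from (9), because $\|x_{i+1}-x_{j+1}\|\le\|x_i-x_j\|$ and $\langle f_i,f_j\rangle\ge0$. For $i<m\le j$, we have $s_i,s_j\ge0$ and
$$(\mathcal Lg)_{ij}=\nu^{j-m}\big((\tau\nu-c)g^*_{i+1,m}-(c\nu+\rho)g^*_{im}\big)=\nu^{j-m}\frac{1+\rho^2}{1+\rho\tau}J_{im}\ge0.$$
So (11) applies. ∎

**Theorem 10.** *Let $0<\rho<1$ and $k\ge1$.*

1. *There is a $\rho$-admissible vector $(a_0,\dots,a_k)$ with $a_k\ge1/(C_\rho Z_k)$.*
2. *Every $\rho$-admissible vector, of any degree, satisfies*
$$\sum_{j\ge k}a_j\le\frac1{Z_m\,(1-\nu^{2(k-m)})}\qquad(0\le m<k).\tag{25}$$

*In particular, the assertions about $W_k$ in (7) and (8) hold.*

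*Proof.* (1) Put $\Lambda=C_\rho Z_k\ge1$. Let $\mathcal C\subset\mathbb R^{k+1}$ consist of the vectors with coordinates $\xi_j=\|x_j\|^2-E_j$, taken over all chains $x_0,\dots,x_k$. Scalar multiples and orthogonal sums of chains show that $\mathcal C$ is a convex cone.

For $\xi\in\mathcal C$, Theorem 6 applies with $h_0=\max_j\xi_j$ and gives
$$-\xi_k\le E_k\le(\Lambda-1)\max_j\xi_j.$$
Thus the image of $\mathcal C$ under the linear map
$$\xi\longmapsto\big((1-\Lambda^{-1})\xi_j+\Lambda^{-1}\xi_k\big)_{j=0}^k$$
misses the open negative orthant. By separation, some probability vector $p$ has nonnegative inner product with every point of this image. Put $a_j=(1-\Lambda^{-1})p_j$ for $j<k$ and $a_k=(1-\Lambda^{-1})p_k+\Lambda^{-1}$. Then $a$ satisfies (23), so it is admissible.

(2) For the chain of Lemma 9, we have $\|x_j\|^2-E_j=1$ when $j\le m$, and
$$\|x_j\|^2-E_j\le1-Z_m(1-\nu^{2(j-m)})\qquad(j\ge m).$$
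Substitution in (23) gives (25).

Part (1), Lemma 4 and (25) with $m=k-1$ prove (7). For (8), part (1) gives $W_kZ_k\ge1/C_\rho\to1$. To get the matching upper bound, let $l=\lceil\rho^{-3/2}\rceil$, so that $\nu^{2l}\to0$ and $\rho^2l\to0$. If $k<l$, then $W_kZ_k\le Z_l\to1$ by (16). If $k\ge l$, take $m=k-l$ in (25). By (16), $Z_k/Z_{k-l}\to1$ uniformly in $k$. Hence $W_kZ_k\to1$ uniformly. ∎

The weights in part (1) depend only on $\rho$ and $k$. They come from a separation argument, and we do not have a closed formula for them.

## 5. Application

### 5.1. G-Mappings of Degree Two

The sufficient conditions (3) force $\rho\le\min\{a_0,a_1\}\le1/2$. The exact condition is the following.

**Corollary 11.** *Let $0<\rho<1$. A probability vector $(a_0,a_1,a_2)$ is $\rho$-admissible if and only if*
$$(1-a_0)(a_0-\rho)-2a_0a_2r+a_2(1-\rho-a_2)r^2\ge0\tag{26}$$
*for all $0\le r\le\sqrt{2/(1-\rho)}-1$.*

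*Proof.* Three points form a chain exactly when $c\|f_0-f_1\|^2\le2\|f_0\|^2$. Minimizing (23) over translations turns it into
$$(1-a_0)(a_0-\rho)e_0+2a_0a_2\langle f_0,f_1\rangle+a_2(c-a_2)e_1\ge0.\tag{27}$$
The choice $f_1=-rf_0$ shows that (26) is necessary.

Conversely, (26) at $r=0$ gives $a_0\ge\rho$, and hence $a_2\le c$. Projecting $f_1$ onto $\mathbb Rf_0$ therefore preserves the chain condition and does not increase the left side of (27). Positive multiples of $f_0$ satisfy (27) trivially, and the remaining multiples are covered by (26). ∎

### 5.2. The Mean Exponent

Let $V(\rho)$ be the supremum of $\sum_jja_j$ over all $\rho$-admissible vectors.

**Corollary 12.** *We have $V(\rho)=1-\rho$ for $1/2\le\rho<1$, and*
$$\frac1{21}<\liminf_{\rho\to0}\rho^2V(\rho)\le\limsup_{\rho\to0}\rho^2V(\rho)\le\frac1{12}.$$

*Proof.* Theorem 10(1) with $k=\lfloor1/(4\rho^2)\rfloor$ and (16) bound the lower limit from below by $1/(4\mathrm e(1+\operatorname{erf}1))>1/21$.

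For the upper bound, let $m=\lceil1/\rho\rceil$. Let $f_j$ run cyclically through the standard basis vectors of $\mathbb R^m$ minus their mean. The resulting sequence is $m$-periodic, with $e_j=(m-1)/m$ and $\|x_j-x_{j+l}\|^2=l(m-l)/m$ for $0\le l\le m$. By (9), $\sigma_{ij}\ge(\rho m-1)/m\ge0$, so it is a chain. After centering, $\|x_j\|^2=(m^2-1)/(12m)$ for every $j$. Now (23) gives $V(\rho)\le(m+1)/(12\rho)$.

If $\rho\ge1/2$, then $0,1,0,1,\dots$ is a chain in $\mathbb R$. Put $o=\sum_{j\text{ odd}}a_j$. Applying (23) to the translates of this chain gives
$$\rho o\le\rho\sum_jja_j\le o(1-o).$$
Hence $o\le c\le1/2$, and so $\sum_jja_j\le c$. The vector $(\rho,c)$ attains this value and is admissible by Corollary 11. ∎

*Remark 13.* Weights that work for all mappings satisfying only (5) must obey (23) for *arbitrary* sequences. Indeed, the necessity proof of Theorem 8 applies, with the extension that sends all remaining points to $z$. The sequence $x_j=(-1)^j$ then gives $\sum_jja_j\le1/(4\rho)$.

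### 5.3. Extended Split Equality Fixed Point Problem

Admissible weights create no new fixed points, and demiclosedness holds automatically.

**Lemma 14.** *Let $T:\mathcal H\to\mathcal H$ be $\rho$-strictly pseudononspreading with a fixed point $z$, and let $a$ be $\rho$-admissible with $a_0<1$. There is a constant $C$, depending only on $a$ and $\rho$, such that*
$$\|x-Tx\|^2\le C\|x-z\|\,\|x-G_ax\|\qquad(x\in\mathcal H).\tag{28}$$
*Hence $\operatorname{Fix}(G_a)=\operatorname{Fix}(T)$. Moreover, if $y_k\rightharpoonup y$ and $y_k-G_ay_k\to0$, then $Ty=y$.*

*Proof.* Assume $z=0$. Put $x_j=T^jx$ and $w=x-G_ax=\sum_jt_jf_j$, with $t_j$ as in (24). By (11) and (12),
$$t_0^2e_0\le\sum_{i,j}t_it_j\sigma_{ij}=\Big(\sum_jt_j\Big)\Big(\sum_jt_js_j\Big)+\tau\|w\|^2-2\Big\langle\sum_jt_jx_j,w\Big\rangle.$$
By (23) and (24), $\sum_jt_js_j\le\|x\|^2-\|G_ax\|^2\le2\|x\|\|w\|$. Also $\|w\|\le2\|x\|$, $\|x_j\|^2\le\Gamma_j\|x\|^2$ and $t_0>0$. This proves (28), and with it the equality of the fixed point sets.

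For the last assertion, (28) gives $y_k-Ty_k\to0$. Passing to the limit in $\Psi(y_k,y_k-Ty_k;y,y-Ty)\ge0$ yields $-\frac c2\|y-Ty\|^2\ge0$. ∎

The following iteration is that of [6, Algorithm 15], with one specific stepsize and a stopping test that includes the fixed point residual.

*Algorithm 15.* Fix $\eta\in(0,1)$, numbers $\alpha_k\in[0,1]$ and a starting point $x^0$. Given $x^k=(x_1^k,\dots,x_n^k)$, compute
$$\omega_k=\frac1n\sum_iA_ix_i^k,\qquad p_i^k=x_i^k-G_ix_i^k+A_i^*(A_ix_i^k-\omega_k),$$
$$r_k=\sum_i\big(\|x_i^k-G_ix_i^k\|^2+\|A_ix_i^k-\omega_k\|^2\big).$$
Stop if $r_k=0$. Otherwise set
$$\lambda_k=\frac{\eta r_k}{\|p^k\|^2},\qquad u^k=x^k-\lambda_kp^k,\qquad x_i^{k+1}=\alpha_ku_i^k+(1-\alpha_k)G_iu_i^k.$$

**Theorem 16.** *Suppose that (1) has a solution and that each $T_i$ is $\rho_i$-strictly pseudononspreading, with $0<\rho_i<1$. Let $G_i=\sum_ja_j^{(i)}T_i^j$, where $a^{(i)}$ is $\rho_i$-admissible and $a_0^{(i)}<1$. Then Algorithm 15 either stops at a solution of (1) or converges weakly to one.*

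*Proof.* Define the bounded linear operator $Lx=(A_ix_i-\frac1n\sum_lA_lx_l)_i$ on the product space, and let $G=(G_1,\dots,G_n)$. Then $p^k=x^k-Gx^k+L^*Lx^k$, so $\|p^k\|^2\le(1+\|L\|^2)r_k$.

If $r_k=0$, then $x^k$ is a solution by Lemma 14. Otherwise, let $z$ be any solution. Admissibility gives $2\langle p^k,x^k-z\rangle\ge r_k$. Hence $p^k\neq0$ and
$$\|x^{k+1}-z\|^2\le\|u^k-z\|^2\le\|x^k-z\|^2-\frac{\eta(1-\eta)}{1+\|L\|^2}\,r_k.$$
Thus $\|x^k-z\|$ converges for every solution $z$, and $r_k\to0$. By Lemma 14 and the weak continuity of $L$, every weak cluster point solves (1). Opial's lemma gives weak convergence. ∎

## 6. Numerical Examples

The values below come from the closed formulas above.

*Example 17.* Table 1 compares the rate $\gamma$ given by demicontractivity with the exact rate $R$.

Table 1: Growth of the squared distance per application of $T$.

| $\rho$ | $\gamma$ | $R$ |
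|---|---|---|
| $0.5$ | $9$ | $2.1429$ |
| $0.1$ | $1.4938$ | $1.0373$ |
| $0.01$ | $1.0408$ | $1.0004$ |

*Example 18.* Let $\rho\to0$ with $k\rho^2\to1/4$. Then $\gamma^k\to\infty$, whereas (8) gives
$$\Gamma_k\to\mathrm e(1+\operatorname{erf}1)\approx5.01,\qquad W_k\to\frac1{\mathrm e(1+\operatorname{erf}1)}\approx0.200.$$
So an admissible G-mapping can place about one fifth of its weight on the single power $T^k$. In the limit, it can place no more than that on $T^k$ and all higher powers together.

*Example 19.* For $\rho=0.6$, no weights satisfy (3). For $(a_0,a_1,a_2)=(0.8,0.18,0.02)$, the polynomial in (26) is $0.04-0.032r+0.0076r^2$, which has negative discriminant. Hence Theorem 16 applies to $G=0.8I+0.18T+0.02T^2$.

## References

[1] H. Che, H. Chen, and M. Li, "A new simultaneous iterative method with a parameter for solving the extended split equality problem and the extended split equality fixed point problem," *Numerical Algorithms*, vol. 79, pp. 1231–1256, 2018.

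[2] A. Moudafi, "Alternating CQ-algorithms for convex feasibility and split fixed-point problems," *Journal of Nonlinear and Convex Analysis*, vol. 15, pp. 809–818, 2014.

[3] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[4] M. O. Osilike and F. O. Isiogugu, "Weak and strong convergence theorems for nonspreading-type mappings in Hilbert spaces," *Nonlinear Analysis*, vol. 74, pp. 1814–1822, 2011.

[5] F. Kohsaka and W. Takahashi, "Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces," *Archiv der Mathematik*, vol. 91, pp. 166–177, 2008.

[6] M. Li, X. Zhou, and W. Wang, "Internal perturbation projection algorithm for the extended split equality problem and the extended split equality fixed point problem," *Journal of Function Spaces*, vol. 2020, 2020.

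[7] T. L. Hicks and J. D. Kubicek, "On the Mann iteration process in a Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 59, pp. 498–504, 1977.

[8] T. Suzuki, "Fixed point theorems for a new nonlinear mapping similar to a nonspreading mapping," *Fixed Point Theory and Applications*, vol. 2014, article 47, 2014.

[9] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

[10] M. Bravo and R. Cominetti, "Sharp convergence rates for averaged nonexpansive maps," *Israel Journal of Mathematics*, vol. 227, pp. 163–188, 2018.

[11] M. Bousquet-Mélou and M. Petkovšek, "Linear recurrences with constant coefficients: the multivariate case," *Discrete Mathematics*, vol. 225, pp. 51–75, 2000.

[12] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: a novel approach," *Mathematical Programming*, vol. 145, pp. 451–482, 2014.

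[13] G. J. Minty, "On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions," *Bulletin of the American Mathematical Society*, vol. 76, pp. 334–339, 1970.
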